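# WHEN PROTECTION STARVES TOO: EXACT RECOVERY THRESHOLDS IN NONLINEAR WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint-embedding world model can settle on a predictable background and lose the state it is meant to control. The usual remedy is a head that learns to infer actions from latents. How strong must this protection be to bring the state back? We answer this for arbitrary measurable encoders with Gaussian latents, optimal heads that read the latents through noise, and nonlinear dynamics that mix under random actions. For a static background and finitely many actions, we compute the exact inverse-dynamics weight at which background-only encoders stop being local minima. It is infinite precisely when every action preserves the stationary state distribution, as rotations and periodic translations do. In those worlds, inverse dynamics and contrastive action identification leave a loss barrier at every weight, horizon and latent width, even when a better solution exists. We determine the order of this barrier. The obstruction comes from fitting the protecting head to latents that carry almost no action signal. With a fixed head, every local minimum is nearly optimal for the protecting term, which gives guarantees on retained decision information without state labels.

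## 1 INTRODUCTION

A world model that learns its own prediction target can choose an easy one. Anonymous (2026) describe how this choice becomes permanent: a weakly represented decision feature trains its predictor slowly, and the resulting error suppresses the feature further. For two diagonal modes, they find the exact boundary beyond which a bounded intervention fails. They leave open whether nonlinear models have such a boundary, and which measurable training signals supply the intervention.

Their model has two ways out. A sufficiently fast predictor restores recoverability whenever the intervention would favor the fitted decision mode. A sufficiently strong intervention restores it from every positive share. We show that neither need be available in a nonlinear model. A protecting head has to learn from the same latents as the predictor, so it can be starved as well.

The outcome depends on one property of the world. Let $g$ range over nonzero mean-zero functions of the decision state $q$, and put

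$$\chi=\sup_g\frac{\operatorname{Var}\big(\mathbb E[g(q_1)\mid u_0]\big)}{\mathbb E\,(g(q_1)-g(q_0))^2}.$$

This is the largest fraction of a feature's motion that the action $u_0$ explains on its own. With readout noise $\sigma$ and $r=1/(1+\sigma^2)$, one-step inverse dynamics destabilizes a background-only encoder at the weight

$$\lambda_*=2\sigma^2(1+r)\,(r/\chi-1)_+ .\tag{1}$$

If every action preserves the stationary distribution, then $\chi=0$. An action then shows only in the correlation between two frames. A feature of amplitude $\epsilon$ costs order $\epsilon^2$ in prediction and earns order $\epsilon^4$ from the head. No finite weight changes this ordering.

**Contributions.**

- **An exact nonlinear threshold.** We compute the critical weight at every inverse-dynamics horizon, allowing all measurable encoders and heads (Theorem 4.1).
- **A point of no return at every strength.** When actions preserve the state distribution, a barrier remains for a broad class of protections. A measurable regression residual certifies that training is trapped (Theorem 4.2). Inside a larger controlled world, such a factor is scored like a distractor through third order (Theorem 4.3).
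- **Protection by fixed heads.** We bound every local minimum and derive guarantees on state decoding, decision share and planning geometry (Theorems 5.1 and 5.2).

## 2 Related Work

**Predictive representations and nuisance.** LeWorldModel combines latent prediction with Gaussian regularization (Maes et al., 2026). Predictive objectives can prefer static backgrounds (Sobal et al., 2022), even at every global optimum (Chen, 2026). Klindt et al. (2026) prove identifiability in Gaussian worlds. We adopt their exact Gaussian constraint and their use of Hermite expansions. Chen (2026) also uses our conditional-variance measure of decision information, and studies readout noise at evaluation.

**Inverse dynamics.** Recent world models add action regression (Ivashkov et al., 2026) or contrastive action identification (Boylan & Hokamp, 2026; Lee et al., 2026). The known guarantees concern exact or optimal solutions (Lamb et al., 2023; Toso et al., 2026), as do the counterexamples of Rakelly et al. (2021) and Levine et al. (2024). Our obstruction concerns reaching a good solution. It occurs even with two states and an action that is fully determined by the transition.

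**Starvation and fixed targets.** We build on the starvation mechanisms of Anonymous (2026) and Pezeshki et al. (2021). Wu et al. (2019) use a second variation to study a critical weight for the information bottleneck. Ben Arous et al. (2021) relate learning difficulty to the order of the first nonzero signal. Fixed random targets (Bojanowski & Joulin, 2017), predicting an action path from one observation (Efroni et al., 2022), equivariance losses (van der Pol et al., 2020) and freezing an action head (Qiao et al., 2026) are existing ideas. Section 5 contributes guarantees about their local minima.

## 3 PROBLEM SETUP

The state $(q_t,n_t)$ lies in a standard Borel space and is observed through an injective rendering. Actions $u_t$ are i.i.d., and $q_{t+1}\sim K_{u_t}(q_t,\cdot)$. The initial state $q_0$ is independent of the actions, and its law $\pi$ is stationary for $K=\mathbb E K_u$. We assume that $K$ has norm $\kappa<1$ on the mean-zero functions $L^2_0(\pi)$. In a finite action set, every action has positive probability. The world is **conservative** if

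$$\pi K_u=\pi\quad\text{for almost every }u.$$

The nuisance $(n_t)$ is any stationary process independent of $(q_t,u_t)$. It *contains a wallpaper* if $n_t=(w,m_t)$, where $w$ is uniform on $[0,1]$, constant in time and independent of $(m_t)$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for $L^2$ norms. An *encoder* is any measurable $f$ for which $z_t=f(q_t,n_t)\sim\mathcal N(0,I_d)$. Local minima and continuous paths refer to the $L^2$ distance between encoders. Set

$$\bar f(n)=\int f(q,n)\,\pi(dq),\qquad h=f-\bar f,\qquad s(f)=\|h\|^2,\qquad e(f)=\min_{M\in\mathbb R^{d\times d}}\|z_1-Mz_0\|^2 .$$

Thus $s/d$ is the decision share, and $f$ is *blind* if $s=0$. The residual $e$ is computed from latents alone.

Heads read $y_t=z_t+\sigma\xi_t$, with $\sigma>0$ and independent standard Gaussian $\xi_t$. Without a limit on precision, an unrestricted head could read features of arbitrarily small amplitude. For a horizon $H\ge1$, write $\mathbf y=(y_0,\dots,y_H)$ and $\mathbf u=(u_0,\dots,u_{H-1})$. The objective is

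$$J(f)=L(f)-\lambda D(f),\qquad L(f)=\big\|z_1-\mathbb E[z_1\mid y_0,u_0]\big\|^2,\tag{2}$$

where $D$ is the protecting term and $\lambda\ge0$. An encoder that depends only on $w$ has prediction loss $L_0=d(1-r)$.

Let $\mathrm{Hel}^2(f)=\int(\sqrt p-\sqrt{p_0})^2$, where $p$ is the joint law of $(\mathbf u,\mathbf y)$ and $p_0$ is the product of its marginals. We call $D$ a **dependence score** if $0\le D\le C_D\mathrm{Hel}^2$ for a constant $C_D$. This covers the usual protections. The *gain* of a head is its improvement over the best head that ignores the latents.

**Proposition 1** (Dependence scores)**.** *Each of the following is a dependence score.*

1. *The optimal log-likelihood gain $I(\mathbf u;\mathbf y)$, for a finite action set.*
2. *The optimal squared-error gain in predicting a bounded function of $\mathbf u$.*
3. *The optimal InfoNCE gain, with a fixed number of negatives drawn from the action law.*
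4. *The expectation of a bounded statistic of a fixed-size i.i.d. batch, if this expectation is nonnegative at all laws and zero at product laws.*

Restricting a head's inputs or architecture only lowers its gain. Such heads are therefore covered too, provided they can attain gain zero.

## 4 HOW LEARNED PROTECTION STARVES

We first locate the weight at which blindness becomes unstable. For $g\in L^2_0(\pi)$ and an integer $k\ge0$, define

$$\mathcal E(g)=\|g(q_1)-g(q_0)\|^2,\qquad a_t=\mathbb E[g(q_t)\mid\mathbf u],\qquad \bar a=\frac1{H+1}\sum_{t=0}^Ha_t,$$

$$\mathcal I_k(g)=\frac{\theta^k}{2}\Big[\sigma^{-2}\sum_{t=0}^H\|a_t-\bar a\|^2+(k+1)\theta\|\bar a\|^2\Big],\qquad \theta=\frac{H+1}{H+1+\sigma^2}.$$

**Theorem 4.1** (Exact recovery threshold)**.** *Let $n_t=w$, let the action set be finite, and let $D=I(\mathbf u;\mathbf y)$. Define*

$$\lambda_*=\inf_{k,g:\ \mathcal I_k(g)>0}\frac{\big(r\,\mathcal E(g)-r^k\|a_1\|^2\big)_+}{\mathcal I_k(g)},\qquad\inf\emptyset=\infty.\tag{3}$$

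*(a) If $\lambda<\lambda_*$, there are $c,s_0>0$ such that $J(f)\ge L_0+c\,s(f)$ whenever $s(f)\le s_0$. In particular, every blind encoder is a local minimum.*

*(b) If $\lambda>\lambda_*$, no blind encoder is a local minimum.*

*(c) $\lambda_*=\infty$ if and only if the world is conservative. For $H=1$, $\lambda_*$ is given by (1).*

**Remark (what the threshold measures).** The pair $(g,k)$ describes a state feature multiplied by a degree-$k$ Hermite polynomial of the background latent. The numerator is its prediction cost, and the denominator is the action information it supplies. The theorem shows that no other perturbation destabilizes blindness sooner, including large changes on rare observations.

When the threshold is infinite, the failure extends to all dependence scores, action spaces and nuisances.

**Theorem 4.2** (A barrier at every strength)**.** *Let the world be conservative, let $D$ be a dependence score, and put $c_0=r(1-r)/2$. There is a constant $C$, depending only on $\sigma,H,\kappa,C_D$, such that*

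$$J(f)-L_0\ \ge\ c_0\,e(f)\ \ge\ c_0(1-\kappa^2)\,s(f)\tag{4}$$

*under either of the following conditions:*

*(i) $e(f)\le\varepsilon_\lambda:=\exp(-C(1+\lambda))$;*

*(ii) for some $B$, $\mathbb E|h|^4\le Bs(f)^2$ and $s(f)\le1/(C(1+B\lambda))$.*

**Corollary 1** (A measurable point of no return)**.** *In this setting, let $f_\tau$ be a continuous path with $e(f_0)<\varepsilon_\lambda$ and $J(f_\tau)<L_0+c_0\varepsilon_\lambda$ for all $\tau$. Then*

$$s(f_\tau)\le\frac{J(f_\tau)-L_0}{c_0(1-\kappa^2)}\qquad\text{for all }\tau.$$

*The hypotheses hold if $J$ is nonincreasing along the path and $e(f_0)<(1-r)\varepsilon_\lambda/2$. For paths satisfying $\mathbb E|h|^4\le Bs^2$, one may replace $\varepsilon_\lambda$ by $(1-\kappa^2)/(C(1+B\lambda))$.*

**Remark (what does not help).** The constants do not depend on the latent width, the architecture or the nuisance. The heads are already optimal, so training them faster does not help. Unfitted heads only increase the loss, so the corollary also covers joint training that stays below the same level. Inside the trap, reducing the objective toward $L_0$ forces the decision share to zero.

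**Proposition 2** (Prevention and sharpness)**.** *(a) In the setting of Theorem 4.2, suppose $\lambda D(f_0)>rd$. Then $J(f_0)<L_0$, and every $f$ with $J(f)\le J(f_0)$ satisfies $D(f)\ge D(f_0)-rd/\lambda>0$.*

*(b) Let $q_{t+1}=u_tq_t$ with uniform signs, $n_t=w$, $d=H=1$, $\sigma\le1$ and $D=I(\mathbf u;\mathbf y)$. For large $\lambda$, there is a path from a blind encoder to one with $J<L_0$ on which $J\le L_0+\exp(-c\lambda)$. There is another on which $\mathbb E h^4\le3s^2$ and $J\le L_0+C/\lambda$. Here $c,C>0$ do not depend on $\lambda$.*

**Remark (why timing matters).** The same objective preserves action information that is present and fails to restore it once it is lost. The worst-case barrier has height $\exp(-\Theta(\lambda))$ over all encoders, and $\Theta(1/\lambda)$ under the fourth-moment bound.

A world may have both conservative and nonconservative parts. To cover this, let $n_t$ include other controlled state, driven by further logged actions $\tilde u_t$. Assume that $(n_t,\tilde u_t)$ is stationary and independent of $(q_t,u_t)$. We may now give the predictor a history:

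$$J^{\rm ctl}=\big\|z_H-\mathbb E[z_H\mid y_0,\dots,y_{H-1},\tilde{\mathbf u},\mathbf u]\big\|^2-\lambda I(\tilde{\mathbf u},\mathbf u;\mathbf y).$$

Let $J^{\rm dis}$ be the same expression with $\mathbf u$ deleted. It is the objective in the world where $q$ moves in the same way but is an uncontrolled distractor.

**Theorem 4.3** (Controlled factors are scored as distractors)**.** *Suppose $q$ is conservative and $u_t$ takes finitely many values. For every encoder with $\mu=\mathbb E|h|^4>0$,*

$$0\le J^{\rm dis}-J^{\rm ctl}\le C\mu\big(\lambda+\log(2+1/\mu)\big),$$

*where $C$ depends only on $\sigma,H,d$ and the law of $u_t$.*

**Remark (partial blindness).** Start from any encoder that ignores $q$, whatever else it has learned. Perturb it by $\epsilon$ in $L^4$. The two objectives then differ by $O(\epsilon^4\log(1/\epsilon))$. If the objective repels the distractor with a quadratic margin, it also repels the controlled factor.

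## 5 Protecting Decision Information with Fixed Heads

A fitted head is constant at a blind encoder and sends it no signal. We now choose the head before training and never update it:

$$D(f)=\mathbb E\,\psi(\mathbf y,\mathbf u),\qquad|\psi|\le C(1+|\mathbf y|^2).$$

The predictor is still learned. Throughout this section, $\lambda>0$ and the nuisance contains a wallpaper. It is otherwise arbitrary.

**Theorem 5.1** (Fixed heads bound every local minimum)**.** *Every local minimum $f$ of $J$ satisfies*

$$D(f)\ge\sup_{f'}D(f')-4d/\lambda .$$

**Theorem 5.2** (What fixed heads recover)**.** *Each conclusion below holds at every local minimum of $J$ for the stated head.*

*(a) **Decoding.** Let $\psi=c(\mathbf u)\cdot y_H$, where $c$ takes values in $[-1,1]^d$. Put $g(q)=\mathbb E[c(\mathbf u)\mid q_H=q]$. There is a convex function $\phi$, independent of the encoder and the nuisance, such that*

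$$\mathbb E\,|g_i(q_0)-\partial_i\phi(z_0)|\le4\sqrt{d/\lambda}\qquad(1\le i\le d).$$

*(b) **Decision share.** Let $d\ge2$ and $\psi=c(u_0)\,y_1^{(1)}y_0^{(2)}$, where superscripts denote coordinates, $|c|\le1$ and $\mathbb Ec=0$. Let $\omega$ be the supremum of $\mathbb E[c(u_0)g_1(q_1)g_0(q_0)]$ over $\pm1$-valued $g_0,g_1$. Then*

$$\sqrt{s(f)}\ge D(f)\ge\omega/4-4d/\lambda .$$

*(c) **Geometry.** Let $q_{t+1}=u_tq_t$ on a compact metrizable group with Haar measure $\pi$, and let $\rho$ be an orthogonal representation on $\mathbb R^d$. Take $\psi=-|y_1-\rho(u_0)y_0|^2$ and $\lambda>r$. Then $f(q,n)=\rho(q)k(n)$ for some $k$ with $k(n_1)=k(n_0)$ almost surely.*

**Remark (what the heads need to know).** Parts (a) and (b) allow a random $c$. Suppose states and actions are finite, and the laws of $\mathbf u$ given $q_H=q$ are distinct. Then $g_1$ in (a) is injective for almost every $c$, because each collision is a nontrivial linear condition. If its smallest gap is $\Delta$, rounding $\partial_1\phi(z)$ identifies the state with error probability at most $8\sqrt{d/\lambda}/\Delta$.

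Part (b) also applies to conservative worlds. There $\omega>0$ exactly when $\mathbb E[c(u)K_u]\ne0$ on $L^2(\pi)$. With finitely many actions, this holds for almost every centered $c$ unless all actions have the same effect. Part (c) requires the action geometry. None of the heads uses state labels, counterfactual branches or nuisance-matched pairs.

## 6 Worked Examples

**A corridor and a ring.** An agent occupies one of $N\ge3$ cells and moves by a uniform $u\in\{-1,0,1\}$, stopping at the ends. The law $\pi$ is uniform, and

$$\|a_1\|^2=\frac{2(g(N)-g(1))^2}{3N^2},\qquad\mathcal E(g)=\frac2{3N}\sum_{i<N}(g(i+1)-g(i))^2 .$$

Cauchy–Schwarz gives $\chi=1-1/N$, attained by linear $g$. Formula (1) is positive only if $\sigma^2<1/(N-1)$, so $\lambda_*\le4/(N-1)^2$ at every noise level. Now join the two ends. Every action becomes a permutation, and $\lambda_*=\infty$ at every horizon.

**The circle world.** Anonymous (2026) refute marginal constraints using $q_{t+1}=q_t+u_t\pmod1$ with a static nuisance. Draw $u_t$ uniformly from an arc. All nonconstant Fourier modes contract uniformly, so $\kappa<1$. By Theorem 4.2, blind encoders remain local minima under every dependence score at every weight.

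With the planar rotation head and $\lambda\ge1$, Theorem 5.2(c) instead forces every local minimum to have the form $z=e^{2\pi iq}k(w)$. For each background, latent distance is then an increasing function of circular distance, so it ranks endpoints correctly.

Alignment across backgrounds needs more supervision. Split $w$ into independent uniform variables $w',w''$. For any $f$, the encoder $f(q+w',w'')$ has the same latent–action law as $f$, yet its output is independent of $q$.

## 7 Conclusion

Starvation persists with unrestricted encoders and optimal heads. Whether learned protection can destabilize it depends on whether actions change the state distribution. If they do, there is an exact critical weight. If they do not, every finite weight leaves a trap, and a fixed head can remove it.

These are population results under an exact Gaussian constraint, noisy readout and state-independent exploration. We ran no experiments. The barrier shrinks with $\lambda$, so large or noisy updates may cross it. Section 5 concerns local minima in function space and gives no convergence rate for a network. In conservative worlds of unknown geometry, it guarantees a decision share but not full decision sufficiency.

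# 8 Proofs and Additional Theory

### 8.1 Gaussian smoothing and dependence

Let $G$ be standard Gaussian, and let $\Psi_\alpha$ be the orthonormal Hermite polynomials. Write $\phi_k$ for the degree-$k$ part of a function $\phi$. We use two classical facts.

- **Mehler's formula.** $\|\mathbb E[\phi(G)\mid G+\tau\xi]\|^2=\sum_k(1+\tau^2)^{-k}\|\phi_k\|^2$.
- **Hypercontractivity** (Nelson, 1973). Suppose $(G,Y)$ is jointly Gaussian with canonical correlations at most $\varrho$. If $1<a\le b$ and $\varrho^2\le(a-1)/(b-1)$, then $\|\mathbb E[\phi(Y)\mid G]\|_b\le\|\phi(Y)\|_a$.

Next, let a random label $x$ determine the density $p_x$ of an observation. At each observation, put $a=\sqrt{p_x}$ and $m^2=\mathbb E_xa^2$. Then $\mathbb E_x(a-m)^2=2m(m-\mathbb E_xa)\le2\operatorname{Var}_xa$. If the label is finite with smallest probability $\beta$, then $a\le m/\sqrt\beta$, so

$$0\le\mathbb E_x\Big[a^2\log\frac{a^2}{m^2}\Big]\le\frac{\mathbb E_x(a^2-m^2)^2}{m^2}\le(1+\beta^{-1/2})^2\,\mathbb E_x(a-m)^2.\tag{5}$$

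Integrating shows that, for any function $a_0$ not depending on $x$,

$$\mathrm{Hel}^2\le2\,\mathbb E_x\|\sqrt{p_x}-a_0\|^2,\qquad I\le(1+\beta^{-1/2})^2\,\mathrm{Hel}^2 .\tag{6}$$

Only the second inequality needs a finite label.

**Proof of Proposition 1.** Item 1 is (6). For item 2, the gain for a target $c(\mathbf u)$ is $\|\mathbb E[c\mid\mathbf y]-\mathbb Ec\|^2$. The $L^1$ distance between two laws is at most twice their Hellinger distance, so the gain is at most $4\|c\|_\infty^2\mathrm{Hel}^2$.

For item 3, place the true action sequence at a uniform position $x$ among the candidates. The gain is at most the information that $\mathbf y$ and the candidates carry about $x$. Given $x$, their law has squared Hellinger distance $\mathrm{Hel}^2(f)$ from the fully independent law. Apply (6) to the label $x$.

For item 4, $D$ is a polynomial in the law with a bounded kernel. It is therefore Lipschitz in $L^1$, and its second differences are bounded by a multiple of the squared $L^1$ increment. Put $\nu=p-p_0$ and $\nu'=\min(\nu_+,p_0)-t\nu_-$, with $t\in[0,1]$ chosen so that $\int\nu'=0$. Both $p_0\pm\nu'$ are probability laws. Since $D(p_0-\nu')\ge0=D(p_0)$,

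$$D(p_0+\nu')\le C\|\nu'\|_1^2\le4C\,\mathrm{Hel}^2 .$$

Finally, $(x-2)_+\le2(\sqrt x-1)^2$ gives $\|\nu-\nu'\|_1=2\int(p-2p_0)_+\le4\mathrm{Hel}^2$. □

The main estimate is a uniform form of differentiability in quadratic mean (see van der Vaart, 1998). It allows the shift to be large on rare events.

**Lemma 1** (Small random shifts)**.** *Let $(X,V)$ be independent of a standard Gaussian vector $\xi$, and put $Y=X+\sigma\xi$. Let $p$ be the density of $Y+V$ relative to the law of $Y$. Define $S=\mathbb E[V\cdot\xi/\sigma\mid Y]$ and $\mathcal R=\sqrt{p(Y)}-1-S/2$.*

*(a) $\|\mathcal R\|^2\le C\,\mathbb E|V|^4$, with $C$ depending only on $\sigma$.*

*(b) If $X=AG$, $\|A\|_{\rm op}\le a$ and $\|V\|\le\epsilon\le1/2$, then $\|\mathcal R\|^2\le C\epsilon^2/\log(1/\epsilon)$, with $C$ depending only on $\sigma$ and $a$.*

**Proof.** Fix $R\ge1$, put $V'=V\mathbf 1_{|V|\le R}$, and define $p',S'$ from $V'$. The Gaussian shift formula gives $p'(Y)=\mathbb E[Z\mid Y]$, where $Z=\exp(V'\cdot\xi/\sigma-|V'|^2/2\sigma^2)$. Taylor's formula and Gaussian moments give

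$$(\mathbb E_\xi|Z-1|^4)^{1/4}\le Ce^{CR^2}|V'|,\qquad(\mathbb E_\xi|Z-1-V'\cdot\xi/\sigma|^4)^{1/4}\le Ce^{CR^2}|V'|^2.\tag{7}$$

Split $\mathcal R=T_1+T_2+T_3+T_4$, where

$$T_1=\sqrt p-\sqrt{p'},\quad T_2=\sqrt{p'}-1-\tfrac12(p'-1),\quad T_3=\tfrac12(p'-1-S'),\quad T_4=\tfrac12(S'-S).$$

Coupling gives $\|T_1\|^2\le\|p-p'\|_1\le2\,\mathbb P(|V|>R)$. Also $|T_2|=\frac12(\sqrt{p'}-1)^2\le|p'-1|^\gamma$ for every $\gamma\in[1,2]$.

(a) Take $R=1$ and $\gamma=2$. By Markov's inequality, conditional Jensen and (7), each $\|T_i\|^2$ is at most $C\,\mathbb E|V|^4$.

(b) Choose $\ell\in(4/3,2)$, with conjugate exponent $\ell^*$, so close to $2$ that $(3\ell-4)/(3\ell^*-4)\ge a^2/(a^2+\sigma^2)$. We claim that every random variable $W=W(G,V,\xi)$ satisfies

$$\|\mathbb E[W\mid Y]\|_{\ell^*}\le\big\|(\mathbb E_\xi W^4)^{1/4}\big\|_\ell .\tag{8}$$

Indeed, let $\|\phi(Y)\|_\ell=1$. Hölder's inequality, first in $\xi$ and then in $(G,V)$, gives

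$$|\mathbb E\,W\phi(Y)|\le\big\|(\mathbb E_\xi W^4)^{1/4}\big\|_\ell\ \big\|\mathbb E[|\phi(Y)|^{4/3}\mid G]\big\|_{3\ell^*/4}^{3/4}.$$

The last factor is at most $1$ by hypercontractivity from exponent $3\ell/4$. Duality proves (8).

Combining (7) and (8), with $\gamma=\ell^*/2$, yields

$$\|T_2\|\le Ce^{CR^2}\epsilon^{\ell^*/2},\qquad\|T_3\|\le Ce^{CR^2}(R^{2\ell-2}\epsilon^2)^{1/\ell},\qquad\|T_4\|\le C\|V-V'\|_\ell\le C\epsilon^{2/\ell}.$$

Hence $\|\mathcal R\|\le\sqrt2\,\epsilon/R+Ce^{CR^2}\epsilon^{1+\eta}$ for some $\eta>0$. Take $R^2=1+\frac\eta{2C}\log(1/\epsilon)$. □

### 8.2 The exact threshold

Let $Y=(G+\sigma\xi_t)_{t=0}^H$. For square-integrable vector fields $b=(b_0,\dots,b_H)$ on $\mathbb R^d$, define

$$\mathcal Sb=\mathbb E\Big[\sigma^{-1}\sum_tb_t(G)\cdot\xi_t\ \Big|\ Y\Big].$$

Bars denote averages over $t$. Observing $Y$ is equivalent to observing $\bar Y$ and $(\xi_t-\bar\xi)_t$, and the latter is independent of $(G,\bar\xi)$. Gaussian integration by parts, first in $\bar\xi$ and then in $G$, gives

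$$\mathcal Sb=\sigma^{-1}\sum_t\mathbb E[b_t-\bar b\mid\bar Y]\cdot(\xi_t-\bar\xi)+\mathbb E[\nabla^*\bar b(G)\mid\bar Y],$$

where $\nabla^*b=x\cdot b-\operatorname{div}b$. This holds for polynomial fields and extends by continuity. The two terms are orthogonal. The operator $\nabla^*$ maps degree $k$ to degree $k+1$ with squared norm $k+1$, attained at the field $(\Psi_k(x^{(1)}),0,\dots,0)$. By Mehler's formula,

$$\|\mathcal Sb\|^2=\sum_k\theta^k\Big[\sigma^{-2}\sum_t\|(b_t-\bar b)_k\|^2+\theta\|\nabla^*\bar b_k\|^2\Big].\tag{9}$$

Each degree has finite dimension and $(k+1)\theta^k\to0$, so $\mathcal S$ is compact.

**Lemma 2** (Uniform second variation)**.** *In the setting of Theorem 4.1, let $G$ be standard Gaussian, with $(w,G)$ independent of the decision states, actions and readout noise. Put $\epsilon=\|z_0-G\|$ and*

$$v(q,G)=\mathbb E[h(q,w)\mid G]=\sum_\alpha v_\alpha(q)\Psi_\alpha(G),\qquad b_t^{\mathbf u}=\sum_\alpha\mathbb E[v_\alpha(q_t)\mid\mathbf u]\,\Psi_\alpha .$$

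*Then, uniformly in $f$ and $G$ as $\epsilon\to0$,*

$$J(f)-L_0=r\|z_1-z_0\|^2-\mathcal B(v)+o(\epsilon^2),$$

$$\mathcal B(v)=\sum_\alpha r^{|\alpha|}\big\|\mathbb E[v_\alpha(q_1)\mid u_0]\big\|^2+\frac\lambda2\,\mathbb E_{\mathbf u}\|\mathcal Sb^{\mathbf u}\|^2 .$$

**Proof.** *Prediction.* Put $\Delta=z_1-z_0$ and $m=\mathbb E[\Delta\mid y_0,u_0]$. The optimal predictor is $ry_0+m$, and $2\,\mathbb E[z_0\cdot\Delta]=-\|\Delta\|^2$. Therefore

$$L=d-\|ry_0+m\|^2=L_0+r\|\Delta\|^2-\|m\|^2.\tag{10}$$

Mehler's formula gives $\|m\|^2=\sum_\alpha r^{|\alpha|}\|\mathbb E[\Delta\Psi_\alpha(z_0)\mid u_0]\|^2$. Replacing $\Psi_\alpha(z_0)$ by $\Psi_\alpha(G)$ produces the first sum in $\mathcal B(v)$. Since $(z_0,G)$ is independent of $u_0$, the replacement changes the square root of the sum by at most

$$\|\Delta\|\Big(\sum_\alpha r^{|\alpha|}\|\Psi_\alpha(z_0)-\Psi_\alpha(G)\|^2\Big)^{1/2}.$$

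Each squared norm is at most $4$ and tends to zero with $\epsilon$, because both arguments are standard Gaussian. Also $\sum_\alpha r^{|\alpha|}<\infty$ and $\|\Delta\|\le2\epsilon$. The change is thus $o(\epsilon)$.

*Information.* Condition on $\mathbf u$, and apply Lemma 1(b) with $X=(G,\dots,G)$ and $V_t=z_t-G$. The conditional norm of $V$ is $O(\epsilon)$ because the action set is finite. Hence $\sqrt{p_{\mathbf u}}=1+S_{\mathbf u}/2+o(\epsilon)$ in $L^2$, where $S_{\mathbf u}=\mathcal S\,\mathbb E[V\mid G,\mathbf u]$. Moreover, $S_{\mathbf u}-\mathbb E_{\mathbf u}S_{\mathbf u}=\mathcal Sb^{\mathbf u}$.

Take any sequence with $\epsilon\to0$. By compactness of $\mathcal S$, the functions $x_{\mathbf u}=(\sqrt{p_{\mathbf u}}-1)/\epsilon$ converge along a subsequence, both in $L^2$ and almost everywhere. Divide the information integrand in (5) by $\epsilon^2$. By Taylor's formula, it has the same pointwise limit as $2\operatorname{Var}_{\mathbf u}x_{\mathbf u}$. By (5), it is dominated by $C\operatorname{Var}_{\mathbf u}x_{\mathbf u}$, which converges in $L^1$. Generalized dominated convergence gives

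$$I(\mathbf u;\mathbf y)=\tfrac12\mathbb E_{\mathbf u}\|\mathcal Sb^{\mathbf u}\|^2+o(\epsilon^2)$$

along the subsequence. The original sequence was arbitrary, so the estimate is uniform. □

**Proof of Theorem 4.1.** (a) Choose $\lambda'\in(\lambda,\lambda_*)$. Since $a_0=0$ and $\theta\ge r$, we have $r^k\|a_1\|^2\le4\sigma^2\mathcal I_k(g)$. Definition (3) then gives $r^k\|a_1\|^2+\lambda'\mathcal I_k(g)\le r\mathcal E(g)$ for all $k,g$. Together these imply

$$r^k\|a_1\|^2+\lambda\mathcal I_k(g)\le\Lambda\,\mathcal E(g),\qquad\Lambda=r\,\frac{4\sigma^2+\lambda}{4\sigma^2+\lambda'}<r.$$

Apply Lemma 2 with $G=f(q^\circ,w)$, where $q^\circ\sim\pi$ is independent of everything else. Then $\epsilon^2=2s$. By (9) and Bessel's inequality,

$$\mathcal B(v)\le\Lambda\sum_{\alpha,i}\mathcal E(v_\alpha^{(i)})\le\Lambda\|z_1-z_0\|^2 .$$

Since $\|z_1-z_0\|^2\ge2(1-\kappa)s$, we obtain $J-L_0\ge2(r-\Lambda)(1-\kappa)s-o(s)$.

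(b) There are $k,g$ with $r\mathcal E(g)<r^k\|a_1\|^2+\lambda\mathcal I_k(g)$. Consider $v=(g(q)b(G^{(1)}),0,\dots,0)$. For $b=\Psi_k$, formula (9) gives $r\mathcal E(g)\|b\|^2<\mathcal B(v)$. Both sides are continuous in $L^2$. We may therefore keep the inequality while taking $g$ bounded and centered, and $b$ smooth with compact support.

Let $G=G(w)$ be any blind encoder, and put $X=G^{(1)}+\delta g(q)b(G^{(1)})$. For small $\delta$, this is an increasing function of $G^{(1)}$ for every $q$. Let $\Phi$ be the normal distribution function. Inverting and using $\mathbb Eg=0$ shows that $X$ has a continuous distribution function $F_\delta=\Phi+O(\delta^2)$, equal to $\Phi$ outside a fixed compact interval. Thus

$$f_\delta=\big(\Phi^{-1}(F_\delta(X)),G^{(2)},\dots,G^{(d)}\big)$$

is an encoder, and $f_\delta=G+\delta v+O(\delta^2)$ uniformly. Lemma 2 gives

$$J(f_\delta)-L_0=\delta^2\big[r\mathcal E(g)\|b\|^2-\mathcal B(v)\big]+o(\delta^2)<0 .$$

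(c) In a conservative world, every $a_t$ vanishes, so $\lambda_*=\infty$. Otherwise some $g$ has $a_1\ne0$, so $\mathcal I_0(g)>0$ and $\lambda_*<\infty$. For $H=1$,

$$\mathcal I_k(g)=\frac{\|a_1\|^2}{4\sigma^2}\,\theta^k\big(1+(k+1)(1-\theta)\big).$$

This decreases in $k$, while the numerator of (3) is nondecreasing. The infimum is therefore over $k=0$, where $\mathcal I_0=\|a_1\|^2/(2\sigma^2(1+r))$. This gives (1). □

### 8.3 Conservative worlds

Write $h_t=h(q_t,n_t)$ and $\bar f_t=\bar f(n_t)$. Conservation means that $q_t\sim\pi$ conditionally on $\mathbf u$ and the nuisance path. Hence

$$\mathbb E[h_t\mid\mathbf u,n_0,\dots,n_H]=0,\qquad\mathbb E[|h_t|^2\mid\mathbf u]=s,\tag{11}$$

and $z_t$ is standard Gaussian given $\mathbf u$.

**Proof of Theorem 4.2.** *Prediction cost.* Put $M_u=\mathbb E[z_1z_0^\top\mid u_0=u]$ and $M=\mathbb EM_u$. Then $\|M\|_{\rm op}\le1$. By (11),

$$e=d-|M|^2=\|\bar f_1-M\bar f_0\|^2+\|h_1-Mh_0\|^2\ge(1-\kappa^2)s.\tag{12}$$

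The inequality holds because $\mathbb E[h_1\mid q_0,n_0,n_1]$ has squared norm at most $\kappa^2s$.

Given $u$, the function $\mathbb E[z_1\mid z_0,u]$ has mean zero, linear part $M_uz_0$ and squared norm at most $d$. By Mehler's formula, the optimal predictor has squared norm at most $r|M_u|^2+r^2(d-|M_u|^2)$.

By (11), $M_u=\mathbb E[\bar f_1\bar f_0^\top]+\mathbb E[h_1h_0^\top\mid u]$, and the last term has norm at most $s$. Thus $\mathbb E|M_u|^2\le|M|^2+s^2$. This proves the lower bound in

$$L_0+r(1-r)(e-s^2)\le L\le L_0+re.\tag{13}$$

The upper bound comes from the predictor $rMy_0$. Since $|M_u|^2\le d$, the same argument also gives $L\ge L_0$.

*Protection under (i).* If $e=0$, then $s=0$ and $D=0$, so assume $e>0$. Let $G=f(q^\circ,n_0)$ with an independent $q^\circ\sim\pi$. Take $X_t=M^tG$, so that $X=AG$ with $\|A\|_{\rm op}\le\sqrt{H+1}$. Put

$$V_t=z_t-M^tG=(\bar f_t-M^t\bar f_0)+h_t-M^th(q^\circ,n_0).$$

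Given $\mathbf u$, the norm of $V_t$ is at most $t\sqrt e+2\sqrt s\le C\sqrt e$. By (11), $\mathbb E[V\mid G,\mathbf u]$ does not depend on $\mathbf u$. The first-order term $S$ of Lemma 1 is therefore the same for all action sequences. Lemma 1(b) and (6), with $a_0=1+S/2$, give

$$D\le Ce/\log(1/e)$$

for small $e$. By (12) and (13),

$$J-L_0\ge e\Big[r(1-r)-Ce-\frac{C\lambda}{\log(1/e)}\Big].$$

This proves (4) once the constant in $\varepsilon_\lambda$ is large enough.

*Protection under (ii).* Take $X_t=\bar f_t$ and $V_t=h_t$. Now $S=0$ by (11), so Lemma 1(a) and (6) give $D\le C\,\mathbb E|h|^4\le CBs^2$. By (12), $s^2\le se/(1-\kappa^2)$. Hence $J-L_0\ge e\,[r(1-r)-C(1+B\lambda)s]$, which proves (4). □

**Proof of Corollary 1.** The function $e(f)=d-|M|^2$ is continuous in $f$. If it reached $\varepsilon_\lambda$, then (4) would give $J\ge L_0+c_0\varepsilon_\lambda$. So it never does, and (4) holds along the whole path. The sufficient condition follows from $J(f_0)\le L_0+re(f_0)$. Under the fourth-moment bound, use (12) and condition (ii) in the same argument. □

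**Proof of Proposition 2.** Part (a) follows from $L_0\le L\le d=L_0+rd$.

For (b), extract independent standard Gaussians $G,G'$ from $w$. In this world $e\le\|z_1-z_0\|^2=2s$, so (13) gives $L\le L_0+2s$.

Let $f_R=qG$ if $|G|>R$, and $f_R=G$ otherwise. This is an encoder. With $\delta=\mathbb P(|G|>R)$ and $R\ge1$, we have $s=\mathbb E[G^2;|G|>R]\le3R^2\delta$. Consider the event $E=\{|y_1-y_0|>2R\}$. Its probability is at least $\delta/2$ given $u_0=-1$, and at most $2\exp(-R^2/\sigma^2)=o(\delta)$ given $u_0=1$.

The event $E\cap\{u_0=1\}$ therefore has probability $o(\delta)$ under the joint law, and at least $\delta/8$ under the product law. For large $R$, this gives $I\ge\mathrm{Hel}^2\ge\delta/9$, so $J-L_0\le\delta(6R^2-\lambda/9)$. Decrease $R$ from $\infty$ to $\sqrt{\lambda/60}$. The path ends with $J<L_0$, and $2s\le\exp(-c\lambda)$ throughout.

For the second path, take $f=\sqrt{1-s}\,G+\sqrt s\,qG'$, for which $\mathbb Eh^4=3s^2$. Given the action, $y_1-y_0$ is centered Gaussian with variance $2\sigma^2$ or $2\sigma^2+4s$. Pinsker's inequality gives $I\ge cs^2$. Increase $s$ from $0$ to $3/(c\lambda)$. □

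**Proof of Theorem 4.3.** Condition on $(\tilde{\mathbf u},\mathbf u)$, and apply Lemma 1(a) with $X_t=\bar f_t$ and $V_t=h_t$. The conditional law of $X$ does not depend on $\mathbf u$, and $S=0$ by conservation. Applying (6) and averaging over $\tilde{\mathbf u}$ gives

$$I(\tilde{\mathbf u},\mathbf u;\mathbf y)-I(\tilde{\mathbf u};\mathbf y)=I(\mathbf u;\mathbf y\mid\tilde{\mathbf u})\le C\mu .$$

Let $\mathcal F$ be generated by $y_0,\dots,y_{H-1}$ and $\tilde{\mathbf u}$. The prediction losses differ by $\|\mathbb E[y_H\mid\mathcal F,\mathbf u]-\mathbb E[y_H\mid\mathcal F]\|^2$. Truncating at $|y_H|=R$ and using Pinsker's inequality bounds this by

$$4R^2I(\mathbf u;y_H\mid\mathcal F)+2\,\mathbb E[|y_H|^2;|y_H|>R].$$

The chain rule bounds the conditional information by $C\mu$. Since $y_H$ is Gaussian, the choice $R^2=C\log(2+1/\mu)$ makes the last term at most $C\mu$. Both differences are nonnegative. □

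### 8.4 Fixed heads

**Proof of Theorem 5.1.** Regard $f$ as a random element $w\mapsto f(\cdot,w,\cdot)$ of the separable Hilbert space of square-integrable functions of $(q,m)$. The law of the latent–action trajectory is linear in the law of this element.

Fix another encoder $f'$ and $\delta\in(0,1)$. We realize the mixture of their laws near $f$, using a standard lifting argument (see Cardaliaguet, 2013). On an extended probability space, let $\tilde f$ equal $f'$ with independent probability $\delta$, and $f$ otherwise. Then $\|\tilde f-f\|^2\le4d\delta$.

Partition the Hilbert space into countably many Borel cells of diameter at most $\sqrt\delta$. The set of $w$ for which $f$ lies in a given cell is nonatomic. On that set, define $f_\delta$ to have the corresponding conditional law of $\tilde f$. Then $f_\delta$ has the law of $\tilde f$, so it is an encoder. Comparing with one point in each cell gives $\|f_\delta-f\|\le2\sqrt{d\delta}+2\sqrt\delta$.

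Let $F$ be the optimal predictor for $f$, and let $L_F(f')$ be its loss on $f'$. Using $F$ for $f_\delta$ gives

$$J(f_\delta)-J(f)\le\delta\big[L_F(f')-L(f)-\lambda(D(f')-D(f))\big].$$

At a local minimum, it follows that

$$\lambda\big(D(f')-D(f)\big)\le L_F(f')-L(f).\tag{14}$$

The pair $(y_0,u_0)$ has the same law for every encoder, and $\|F\|^2\le d$ under that law. Hence $L_F(f')\le4d$. □

**Proof of Theorem 5.2.** (a) The nuisance is independent of states and actions, so $D(f)=\mathbb E[g(q)\cdot z]$. Brenier's theorem (1991) provides a convex $\phi:\mathbb R^d\to\mathbb R$ whose gradient pushes the standard Gaussian to the law of $g(q)$. In particular, $|\partial_i\phi|\le1$ almost everywhere.

Use $w$ to sample from the law of $G$ given $\nabla\phi(G)=g(q)$. This defines an encoder with $D=\mathbb E\phi(G)+\mathbb E\phi^*(g(q))$, where $\phi^*$ is the convex conjugate. As in stability arguments for optimal transport (Gigli, 2011), consider the Fenchel gap

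$$\Gamma=\phi(z)+\phi^*(g(q))-z\cdot g(q)\ge0 .$$

Theorem 5.1 gives $\mathbb E\Gamma\le4d/\lambda$.

Let $Q^+$ and $Q^-$ be the forward and backward difference quotients of $\phi$ at $z$, with step $t>0$ in coordinate $i$. Fenchel's inequality at the two shifted points gives $Q^--\Gamma/t\le g_i(q)\le Q^++\Gamma/t$. Convexity gives $Q^-\le\partial_i\phi(z)\le Q^+$.

The function $x\mapsto\mathbb E\phi(G+x)$ has $i$-th second derivative $\mathbb E[G^{(i)}\partial_i\phi(G+x)]\le1$. Thus $\mathbb E(Q^+-Q^-)\le t$, and

$$\mathbb E|g_i(q)-\partial_i\phi(z)|\le t+\frac{4d}{\lambda t}.$$

Take $t=2\sqrt{d/\lambda}$.

(b) The action $u_0$ is independent of $(q_0,n_0,n_1)$, and $\mathbb Ec=0$. Hence $D=\mathbb E[c(u_0)h_1^{(1)}z_0^{(2)}]\le\sqrt s$.

For the lower bound, extract from $w$ four independent variables: a standard Gaussian $G$, a fair sign $\zeta$, a fair coin and a state $q^\circ\sim\pi$. According to the coin, let the first two latent coordinates be

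$$\zeta\big(g_1(q)|G^{(1)}|,\ g_0(q)|G^{(2)}|\big)\qquad\text{or}\qquad\zeta\big(g_1(q^\circ)|G^{(1)}|,\ -g_0(q^\circ)|G^{(2)}|\big).$$

Take the remaining coordinates from $G$. The two signs and their product all have mean zero, so the pair of signs is uniform. It is also independent of $G$, so this is an encoder. The second branch contributes nothing to $D$. The first contributes $\frac12(\mathbb E|G^{(1)}|)^2\,\mathbb E[c(u_0)g_1(q_1)g_0(q_0)]$, and its coefficient exceeds $1/4$. Thus $\sup D\ge\omega/4$, and Theorem 5.1 applies.

(c) Put $\Delta=z_1-\rho(u_0)z_0$ and $m=\mathbb E[\Delta\mid y_0,u_0]$. Then $D=-\|\Delta\|^2-2d\sigma^2$ and $F=r\rho(u_0)y_0+m$. As in (10), $L(f)=L_0+r\|\Delta\|^2-\|m\|^2$. Conservation gives $\mathbb E[\Delta\mid u_0]=0$, so Mehler's formula gives $\|m\|^2\le r\|\Delta\|^2$.

The encoder $f'=\rho(q)G(w)$ has zero residual, and $L_F(f')=L_0+\|m\|^2$. Inequality (14) becomes

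$$\lambda\|\Delta\|^2\le2\|m\|^2-r\|\Delta\|^2\le r\|\Delta\|^2 .$$

Since $\lambda>r$, this forces $\Delta=0$. The function $k(q,n)=\rho(q)^{-1}f(q,n)$ is therefore constant along trajectories. The decomposition used in (12) gives

$$0=\|k(q_1,n_1)-k(q_0,n_0)\|^2\ge(1-\kappa^2)\|k-\bar k\|^2,$$

so $k$ depends only on $n$. □
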